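# Minimax Group-Aware Matrix Estimation and Latent Subspace Recovery under Arbitrary Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of an $n\times m$ matrix from $N$ noisy entries when its rows fall into overlapping categories, each of low rank. Golubovic, Shen, Allen and Zikry bound the error of their convex estimator, GAME, by a sum of category complexities times an overlap factor $\kappa_{\max}^2/\kappa_{\min}^3$ and a logarithm. We determine the minimax risk, up to logarithmic factors, for every family of categories, every profile of ranks and every $N\le nm$, and for all $N$ when the entries do not exceed the noise level. The rate is governed by packings of rows and is attained without knowledge of the categories. It can be polynomially smaller than the earlier bound, and than the risk of GAME under any tuning, even with two categories per row. For GAME itself we remove the logarithm from the leading term and lower the overlap factor to $\kappa_{\max}/\kappa_{\min}^2$, which is sharp. A row-weighted version lowers it to $1/\kappa_{\min}$.

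## 1 Introduction

The rows of a data matrix often carry several labels. A user has an age bracket and an occupation, and a recorded neuron has a brain region and a session. Golubovic et al. [1] model such data by requiring the $n_c$ rows of each category $c$ to have rank $r_c$. Their Group-Aware Matrix Estimation (GAME) procedure penalizes a sum of nuclear norms. Their main result, Theorem 3.5, states that under conditions on the sample size
$$
\frac{\|\widehat W-W^\star\|_F^2}{nm}\lesssim\frac{\kappa_{\max}^2}{\kappa_{\min}^3}\cdot\frac{\sigma^2\log(n+m)}{N}\sum_c r_c\,(n_c\vee m).\tag{1}
$$
Here $\sigma$ is the noise level, and each row lies in between $\kappa_{\min}$ and $\kappa_{\max}$ categories.

An additional rank constraint can only make estimation easier, yet it can increase (1). In this work we identify the quantity that does govern the risk. Low-rank categories force short linear dependencies among the rows, and the freedom that remains is counted by sets of rows that meet each category at most $r_c$ times.

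**Contributions.**

- **A smaller error bound.** We replace the overlap factor and the sum in (1) by a packing complexity $D\le\kappa_{\min}^{-1}\sum_c r_c(n_c+m)$, with no condition on the sample size (Theorem 3.3).
- **The minimax rate for every overlap pattern.** Upper and lower bounds match up to logarithms, including when $N$ is below the number of parameters (Theorem 3.4).
- **A sharp price of overlap for GAME.** We improve (1) for the original estimator, and further for a weighted one (Theorem 3.5).
- **Polynomial gains in simple designs.** We evaluate the rate for crossed and nested categories, and show that no tuning of GAME attains it in the nested case (Section 4).

The proofs of the general results are in the appendices.

## 2 Related Work

### 2.1 Matrix Completion with One Rank Constraint

For a bounded matrix of rank $r$, the rate $r(n+m)/N$ is known up to a logarithm [2, 3, 4]. Liu and Weng [5] removed that logarithm using sharp matrix concentration. These results apply separately to disjoint categories. Soni et al. [6] and Klopp et al. [7] prove oracle inequalities for matrices with sparse factors. We know of no earlier minimax analysis of general overlapping rank constraints, and (1) is the closest result.

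### 2.2 Issues with the Existing Bound

Besides lacking a lower bound, (1) omits a necessary term in the entry size $a$. The matrices $\frac a2(\mathbf 1\mathbf 1^\top\pm e_1e_1^\top)$ are indistinguishable unless entry $(1,1)$ is sampled. So for $N\le nm$ the error cannot vanish with the noise. The proof in [1] sets this contribution aside as a residual. Our bounds retain it, and comparisons with (1) take $a$ and the noise tail parameter $R$ to be $O(\sigma)$.

Sums of norms are also known to exploit simultaneous structures poorly [8, 9]. Our lower bound for GAME adapts the subgradient argument of those papers.

### 2.3 Sparse Dependencies and Matroids

Overlapping rank constraints define determinantal hypergraph varieties, whose components and dimensions are known for special families [10, 11]. Expressing a row through a few others is the idea behind sparse subspace clustering [12]. The subspaces in our upper bound are real analogues of Tanner codes [13]. We also use model selection over nets [14], a tensor-power moment bound [15, 16], matroid union [17], and the scaling of Barthe and Forster [18, 19].

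## 3 Group-Aware Estimation under Arbitrary Overlap

### 3.1 Problem Formulation

Each category $c\in\mathcal C$ has a nonempty row set $I_c\subseteq[n]$ of size $n_c$ and an integer rank bound $1\le r_c\le m$. Write $W_c=W[I_c,:]$. Let $\kappa(i)$ count the categories containing row $i$, with extremes $\kappa_{\min}$ and $\kappa_{\max}$. We observe $N\ge2$ i.i.d. triples $(i_t,j_t,Y_t)$, where $(i_t,j_t)$ is uniform on $[n]\times[m]$ and
$$Y_t=W^\star_{i_tj_t}+\xi_t .$$
Each draw has its own noise, as in [2] and in the proofs of [1].

Put $\|W\|_{\rm av}^2=\|W\|_F^2/(nm)$, $p=N/(nm)$, $\ell=\log(enm)$ and $\bar r=\max_c r_c$. Let $L$ be the number of distinct values of $\lfloor\log_2r_c\rfloor$. Thus $L\le1+\log_2m$, and $L=O(1)$ when the ranks are comparable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

The **packing numbers** and the **packing complexity** are
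$$
\nu_k=\max\{|S|:\ S\subseteq[n],\ |S\cap I_c|\le r_c\text{ whenever }r_c<k\},\qquad D=\sum_{k=1}^m\nu_k .
$$
They satisfy $n=\nu_1\ge\nu_2\ge\cdots$.

For a subspace $\mathcal L\subseteq\mathbb R^n$, let $\mathcal L_F$ be its projection onto the coordinates in $F$. Call $\mathcal L$ **$k$-admissible** if $\dim\mathcal L_{I_c}\le r_c$ whenever $r_c<k$. Define
$$
\Psi(\alpha,\beta)=\max_{1\le k\le m}\ \max_{\mathcal L\ k\text{-admissible}}\ \min_{F\subseteq[n]}\left\{\alpha\,\frac{n-|F|}{n}+\beta\,\frac{k\dim\mathcal L_F}{N}\right\}.\tag{2}
$$
The first term is the cost of giving up the rows outside $F$, and the second is the cost of estimating the rest. The function $\Psi$ is nondecreasing in each argument and homogeneous of degree one.

### 3.2 Estimators

Let $\mathcal F=\{W:\|W\|_\infty\le a\}$, which is the constraint set of [1] with $a=\alpha^\star/\sqrt{nm}$. Let $b=a+\sigma+R$, with $\sigma,R$ as in Assumption 3.1 below.

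**The sparse-dependency estimator.** With $\|H\|_0$ the number of nonzero entries of $H$, define
$$
\operatorname{cost}(W)=\min_{H\in GL_n(\mathbb R)}\bigl\{\ell\,\|H\|_0+m\cdot\#\{\text{nonzero rows of }HW\}\bigr\}.
$$
For each integer $u\ge1$, fix a maximal $b\sqrt{u/N}$-separated subset $\mathcal N_u$ of $\{W\in\mathcal F:\operatorname{cost}(W)\le u\}$ in the norm $\|\cdot\|_{\rm av}$. Let $(\hat u,\widehat W^{\rm sd})$ minimize
$$
\sum_t(Y_t-W_{i_tj_t})^2+C_0b^2u\qquad\text{over }u\ge1,\ W\in\mathcal N_u,\tag{3}
$$
where $C_0$ is a large universal constant. This estimator uses neither the categories nor their ranks. We do not know how to compute it efficiently.

**Weighted GAME.** Take nonzero weight vectors $\omega_c\in[0,\infty)^{I_c}$ and put $A_c=\operatorname{diag}(\omega_c)^{1/2}$. The convex estimator is
$$
\widehat W^\omega\in\arg\min_{W\in\mathcal F}\ \frac12\sum_t(Y_t-W_{i_tj_t})^2+\Phi(W),\qquad\Phi(W)=\sum_c\lambda_c\|A_cW_c\|_* .\tag{4}
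$$
Let $\mu(i)=\sum_{c:\,i\in I_c}\omega_{c,i}$, with extremes $\mu_{\min}$ and $\mu_{\max}$. The choice $\omega\equiv1$ is the original GAME, and then $\mu=\kappa$.

### 3.3 Theoretical Guarantees

**Assumption 3.1 (Subexponential Noise).** Given $(i_t,j_t)$, the noise has mean zero and $\mathbb E|\xi_t|^q\le\frac{q!}2\sigma^2R^{q-2}$ for all integers $q\ge2$.

**Assumption 3.2 (Bounded Entries, Local Ranks and Cover).** The categories cover $[n]$, and $W^\star$ belongs to $\mathcal W=\{W\in\mathcal F:\operatorname{rank}W_c\le r_c\text{ for all }c\}$.

Both assumptions are in force throughout.

**Theorem 3.3 (Frobenius Error).** For every $N$ and $x>0$, with probability at least $1-2e^{-x}$,
$$
\|\widehat W^{\rm sd}-W^\star\|_{\rm av}^2\lesssim\frac{b^2}{N}\Bigl(\ell\sum_{k\le\bar r}\nu_k+m\nu_m+x\Bigr)\lesssim\frac{b^2(\ell D+x)}N .
$$
Moreover, $D\le\kappa_{\min}^{-1}\sum_cr_c(n_c+m)$.

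For $N(0,\sigma^2)$ noise, where we take $R=\sigma$, let $\mathfrak M=\inf_{\widehat W}\sup_{W^\star\in\mathcal W}\mathbb E\|\widehat W-W^\star\|_{\rm av}^2$.

**Theorem 3.4 (Minimax Rate).** The following hold for every family of categories and ranks.

(a) If $N\le nm$ or $a\le\sigma$, then
$$\ell^{-1}\,\Psi(a^2,a^2+\sigma^2)\ \lesssim\ \mathfrak M\ \lesssim\ L\ell\,\Psi(a^2,a^2+\sigma^2).$$

(b) If $a\le\sigma$, the gap is smaller: $\Psi(a^2/\ell,\sigma^2)\lesssim\mathfrak M\lesssim L\ell\,\Psi(a^2/\ell,\sigma^2)$.

(c) If $N\ge nm\sigma^2/a^2$, then $\mathfrak M\gtrsim\sigma^2\max_kk\nu_k/N\gtrsim\sigma^2D/(LN)$.

The upper bounds are attained by $\widehat W^{\rm sd}$.

**Theorem 3.5 (Weighted GAME Frobenius Error).** Suppose $\mu_{\min}>0$. For a large universal constant $C_1$, set
$$
d_c=\|\omega_c\|_1+\|\omega_c\|_\infty\Bigl(m+\frac{\log^4(n_c+m)}p\Bigr),\qquad\lambda_c=\frac{C_1b\sqrt{p\,d_c}}{\mu_{\min}} .
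$$
Then, for every $N$,
$$
\mathbb E\|\widehat W^\omega-W^\star\|_{\rm av}^2\lesssim\frac{\mu_{\max}}{\mu_{\min}^2}\cdot\frac{b^2}N\sum_cr_cd_c .\tag{5}
$$
Let $\mathcal E$ be the event that every entry is sampled at least $p/2$ times, which has probability at least $1-nme^{-p/8}$. If the expectation is restricted to $\mathcal E$, then $b$ may be replaced by $\sigma+R$ in both $\lambda_c$ and (5).

**Corollary 3.6 (Optimal Convex Tuning).** Suppose $\bar r+\log\kappa_{\max}\lesssim\min_cr_c$ and $N\ge n\ell^4$. After adjoining singleton categories, weights computed by a linear program give
$$\mathbb E\|\widehat W^\omega-W^\star\|_{\rm av}^2\lesssim b^2(n\bar r+m\nu_m)/N .$$
If also $a\le\sigma$ and $N\ge nm\sigma^2/a^2$, this is $\mathfrak M$ up to a constant factor.

A standard perturbation argument transfers all these bounds to the latent subspaces.

**Corollary 3.7 (Per-Category Subspace Recovery).** Suppose $W_c^\star$ has rank $r_c$ and smallest nonzero singular value $\sigma_{c,r_c}$. For either estimator, the matrices $Q_c^\star,\widehat Q_c$ of top $r_c$ right singular vectors of $W_c^\star,\widehat W_c$ satisfy
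$$\min_{O\in\mathrm O(r_c)}\|\widehat Q_cO-Q_c^\star\|_F^2\le8nm\,\|\widehat W-W^\star\|_{\rm av}^2/\sigma_{c,r_c}^2 .$$

**Discussion.**

*(i) The price of overlap.* Up to constants, Theorem 3.3 gains at least a factor $(\kappa_{\max}/\kappa_{\min})^2$ over (1). By Theorem 3.4(c), no bound of the form $\sigma^2\cdot\text{complexity}/N$ can improve on $D$ by more than a factor of order $L$.

*(ii) Sample requirements.* The bound (1) assumes $N\min_cn_c/n\gtrsim(n+m)\log(n+m)$, so it is sensitive to a single small category. Theorems 3.3 and 3.5 hold for all $N$. Poorly sampled rows are accounted for by the set $F$ in (2).

*(iii) What convexity achieves.* When $N\ge\min\{n\ell^4,nm\}$, the logarithmic term in $d_c$ is $O(\|\omega_c\|_\infty(n_c+m))$. The factor multiplying $b^2\sum_cr_c(n_c\vee m)/N$ is then as follows.

| Estimator and result | Factor |
|---|---|
| GAME, [1] | $(\kappa_{\max}^2/\kappa_{\min}^3)\log(n+m)$ |
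| GAME, Theorem 3.5 | $\kappa_{\max}/\kappa_{\min}^2$ |
| Weights $\omega_{c,i}=1/\kappa(i)$, Theorem 3.5 | $1/\kappa_{\min}$ |

Neither choice of weights requires the ranks.

## 4 Examples

In this section the noise is Gaussian and $a=\sigma=1$.

### 4.1 Crossed Attributes

**Setup.** Two attributes, such as region and session, have $K$ levels each. Each of the $K^2$ cells contains $n/K^2$ rows. All $2K$ levels are categories of rank $r$, where $r\le K$ and $r<m$.

**Results.** Up to logarithms, the minimax risk is
$$
\Psi(1,1)\asymp\min\left\{1,\ \frac{nr}N+r\min\Bigl(\frac{Km}N,\sqrt{\frac mN}\Bigr)\right\}.\tag{6}
$$
Small error therefore needs about $nr+mr^2$ samples, whereas (1) needs $nr+Kmr$. For $n=m=K^2$ and constant $r$, this is $n$ against $n^{3/2}$.

To prove (6), note that the values $k\le r$ contribute $\min\{1,nr/N\}$ to (2). Among larger $k$, the maximum is at $k=m$.

For the upper bound, fix an $m$-admissible $\mathcal L$ and regard its coordinates as linear functionals on it. Select each level of the first attribute independently with probability $\pi$. Let $F$ contain all coordinates spanned by those in the selected levels, so $\mathbb E\dim\mathcal L_F\le\pi Kr$.

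Now scan the cells within one level of the second attribute. Call a cell open if the previously selected cells of that level do not span it. Each open cell is selected with probability $\pi$, and at most $r$ open cells can be selected. So the expected number of open cells is at most $r/\pi$, and all other cells lie in $F$. The minimum in (2) is thus at most $r/(\pi K)+\pi Krm/N$. Take $\pi=\sqrt{N/m}/K$ if this is at most one, and $F=[n]$ otherwise.

For the lower bound, let $g=\max\{r,\min(K,\lceil\sqrt{N/m}\rceil)\}$. Form $g$ disjoint groups of $\lfloor K/g\rfloor$ levels in each attribute. Let $\mathcal L$ be spanned by the indicators of the $gr$ pairs of groups $(u,v)$ with $v-u\in\{0,\dots,r-1\}$ modulo $g$. It is $m$-admissible. Each pair has at least $n/(4g^2)$ rows, and either misses $F$ or adds one to $\dim\mathcal L_F$. Hence $\Psi(1,1)\ge gr\min\{1/(4g^2),m/N\}$, which completes (6).

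### 4.2 Nested Categories

**Setup.** Let $s$ be a large power of two, $n=s^3$ and $m=s^2$. Partition the rows into $s^2$ categories of size $s$ and rank one. Add one category of rank $s$ containing every row, so that $\kappa\equiv2$.

**Results.** Here $\nu_k=s^2$ for $2\le k\le s$ and $\nu_k=s$ for $k>s$. Hence $D\le3n$ and $\mathfrak M\lesssim n\log n/N$. The bound (1) is of order $n^{4/3}\log n/N$. This loss belongs to the estimator: by Proposition C.2, GAME with any tuning has worst-case risk $\gtrsim n^{4/3}/N$ as $N\to\infty$.

### 4.3 Categories with a Common Row

**Setup.** Let $m$ be large. Take $K\le m$ categories of rank one, each consisting of row $1$ and $m-1$ private rows.

**Results.** As $N\to\infty$, the bound (1) is of order $K^3m\log m/N$. The worst-case risk of optimally tuned GAME is of order $K^2m/N$, by Theorem 3.5 and Proposition C.2. So the factor $\kappa_{\max}/\kappa_{\min}^2=K$ is attained. The weights $1/\kappa(i)$ achieve $Km/N$, which is minimax by Theorem 3.4(c).

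## 5 Discussion

Overlap reduces the statistical cost of completion, and (2) measures the reduction for every family of categories. Since (3) never sees the labels, knowing them is worth at most logarithmic factors in minimax risk in the regimes of Theorem 3.4(a).

Three limitations remain. The general bounds have a logarithmic gap. The regime where both $N>nm$ and $\sigma\ll a$ is not fully characterized. Finally, our convex estimator is proved optimal only under additional conditions such as those of Corollary 3.6, and we do not know whether (2) is attainable in polynomial time in general.

## Appendix A. Theory for the Sparse-Dependency Estimator

### A.1 Notation and combinatorics of the overlap

Write $B_t=B_{i_tj_t}$, and let $W_F$ be the submatrix with rows in $F$. An equation is *$s$-sparse* if it is homogeneous linear and involves at most $s$ coordinates. We use three facts.

**(F1)** The column space of a matrix of rank at most $r$ is defined by $(r+1)$-sparse equations. To see this, choose a basis among the rows and express every other row in it.

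**(F2)** A $k$-admissible $\mathcal L$ has dimension at most $\nu_k$. Indeed, choose $S$ with $|S|=\dim\mathcal L$ and $\mathcal L_S=\mathbb R^S$. Then $|S\cap I_c|\le\dim\mathcal L_{I_c}$.

**(F3)** List $\{1,m\}\cup\{2^{\lfloor\log_2r_c\rfloor}:c\in\mathcal C\}$ as $1=k_0<\dots<k_J=m$. Then $J\le L+1$, and for $j\ge1$ the inequality $r_c<k_j$ implies $r_c<2k_{j-1}$.

### A.2 Lemmas

**Lemma A.1 (Cost of a Chain).** Let $\mathbb R^n=\mathcal K_0\supseteq\dots\supseteq\mathcal K_h$ be subspaces of dimensions $\delta_j$. Suppose $\mathcal K_j$ is cut out of $\mathcal K_{j-1}$ by $s_j$-sparse equations. If the columns of $W$ lie in $\mathcal K_h$, then
$$\operatorname{cost}(W)\le\ell\Bigl(n+\sum_{j=1}^h(s_j-1)(\delta_{j-1}-\delta_j)\Bigr)+m\delta_h .$$

*Proof.* Successively extend a basis of $\mathcal K_{j-1}^\perp$ to one of $\mathcal K_j^\perp$, using $\delta_{j-1}-\delta_j$ of the given equations. Complete it to a basis of $\mathbb R^n$ with $\delta_h$ coordinate vectors. Take these $n$ vectors as the rows of $H$. Only the last $\delta_h$ rows of $HW$ can be nonzero. ∎

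**Lemma A.2 (Exact Representation).** Every $W\in\mathcal W$ has $\operatorname{cost}(W)\le2\ell\sum_{k\le\bar r}\nu_k+m\nu_m$.

*Proof.* Let $h=\min\{\bar r,m-1\}$. For $0\le j\le h$, put
$$\mathcal K_j=\{v:\ v_{I_c}\in\operatorname{col}(W_c)\text{ whenever }r_c\le j\}.$$
These spaces contain the columns of $W$, and (F1) allows $s_j=j+1$. The space $\mathcal K_j$ is $(j+1)$-admissible, and $\mathcal K_h$ is $m$-admissible. By (F2), $\delta_j\le\nu_{j+1}$ and $\delta_h\le\nu_m$. Apply Lemma A.1, using $n=\nu_1$ and $\sum_{j=1}^hj(\delta_{j-1}-\delta_j)\le\sum_{j<h}\delta_j$. ∎

With few samples, some rows must be given up. Deleting them would destroy the short dependencies that pass through them, so we keep them as auxiliary variables.

**Lemma A.3 (Approximate Representation).** Let $0<\beta\le a^2N/n$ and $\psi=\Psi(a^2,\beta)$. For every $W\in\mathcal W$ there is $W'\in\mathcal F$ with
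$$\|W'-W\|_{\rm av}^2\le4J\psi,\qquad\operatorname{cost}(W')\le3\ell(J+1)N\psi/\beta .$$

*Proof.* We construct sets $[n]=F_0\supseteq\dots\supseteq F_J$ and subspaces $\mathbb R^n=\mathcal K_0\supseteq\dots\supseteq\mathcal K_J$ such that, for $j\ge1$:

1. $(\mathcal K_j)_{F_j}$ contains the columns of $W_{F_j}$;
2. $\mathcal K_j$ is cut out of $\mathcal K_{j-1}$ by $2k_{j-1}$-sparse equations;
3. $a^2|F_{j-1}\setminus F_j|/n+\beta k_j\dim\mathcal K_j/N\le\psi$.

At $j=0$, property 1 is trivial. Taking $k=1$ and $\mathcal L=\mathbb R^n$ in (2) also gives $\beta k_0\dim\mathcal K_0/N\le\psi$.

Given stage $j-1$, define
$$\mathcal K'=\{v\in\mathcal K_{j-1}:\ v_{I_c\cap F_{j-1}}\in\operatorname{col}(W_{I_c\cap F_{j-1}})\text{ whenever }r_c<k_j\}.$$
By (F1) and (F3), the new equations are $2k_{j-1}$-sparse. Any vector of $\mathcal K_{j-1}$ that agrees with a column of $W$ on $F_{j-1}$ belongs to $\mathcal K'$.

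Setting the coordinates outside $F_{j-1}$ to zero maps $\mathcal K'$ onto a $k_j$-admissible space. Choose a minimizing $F$ for that space in (2), and put $F_j=F\cap F_{j-1}$. Then
$$a^2|F_{j-1}\setminus F_j|/n+\beta k_j\dim\mathcal K'_{F_j}/N\le\psi .$$
Let $Z=\{v\in\mathcal K':v_{F_j}=0\}$, and choose a coordinate set $T$ such that $Z$ projects bijectively onto $\mathbb R^T$. Then $\mathcal K_j=\{v\in\mathcal K':v_T=0\}$ is a complement of $Z$ in $\mathcal K'$. It therefore projects bijectively onto $\mathcal K'_{F_j}$, and properties 1–3 follow.

Finally, choose a matrix with columns in $\mathcal K_J$ that equals $W$ on the rows $F_J$. By Lemma A.1, its cost is at most $3\ell\sum_{j=0}^Jk_j\dim\mathcal K_j$. Multiply its other rows by a small nonzero number to obtain $W'\in\mathcal F$. Invertible row scalings preserve cost, and $\|W'-W\|_{\rm av}^2\le4a^2(n-|F_J|)/n$. Summing property 3 gives both claims. ∎

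**Lemma A.4 (Local Entropy).** Let $X_u=\{W:\operatorname{cost}(W)\le u\}$ for an integer $u\ge1$. For every integer $j\ge0$, an $\varepsilon$-separated subset of $X_u$ has at most $e^{C(j+2)u}$ points in any ball of radius $2^j\varepsilon$.

*Proof.* Assume $X_u$ is nonempty, so that $u\ge n\ell$, and put $s=\lfloor u/\ell\rfloor$. Every $W\in X_u$ has the form $\operatorname{adj}(H)B$, where $\|H\|_0\le s$ and $B$ has at most $u/m$ nonzero rows. There are at most $(n^2+1)^s2^n\le e^{3u}$ choices for the support of $H$ and the row support of $B$.

Fix the supports for two such matrices. Their difference $x$ is a polynomial of degree at most $n$ in at most $2s$ variables, and is linear in at most $2u$ further variables. So $x^{\otimes u}$ involves at most
$$\binom{un+2s}{2s}\binom{3u}u\le(en)^{2s}\Bigl(1+\frac u{2s}\Bigr)^{2s}8^u\le e^{6u}$$
monomials. Hence $V=\operatorname{span}\{x^{\otimes u}:x\in X_u-X_u\}$ has dimension at most $e^{12u}$.

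We now use the moment argument of [15, 16]. Let $g,g'$ be independent standard Gaussian matrices and $z=(g+\mathrm ig')/\sqrt2$. Wick's formula gives $\mathbb E|\langle T,z^{\otimes u}\rangle|^2=u!\,\|T\|^2$ for symmetric tensors $T$. Thus $\mathbb E\|P_Vz^{\otimes u}\|^2=u!\dim V$, where $P_V$ is the orthogonal projection. Let $U$ be the intersection of $X_u-X_u$ with the Frobenius unit ball. For $x\in U$ we have $|\langle z,x\rangle|^u\le\|P_Vz^{\otimes u}\|$, so
$$\mathbb E\sup_{x\in U}\langle g,x\rangle\le\sqrt2\,(u!\dim V)^{1/(2u)}\lesssim\sqrt u .$$

By Sudakov's minoration, every $\frac14$-separated subset of $U$ has at most $e^{Cu}$ points. Since $X_u$ is a cone, its intersection with any ball of radius $\delta$ is covered by $e^{Cu}$ balls of radius $\delta/2$. Iterate $j+2$ times. ∎

**Lemma A.5 (Oracle Inequality).** For each fixed $W'\in\mathcal F$, with probability at least $1-2e^{-x}$,
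$$\|\widehat W^{\rm sd}-W^\star\|_{\rm av}^2\lesssim\|W'-W^\star\|_{\rm av}^2+b^2(\operatorname{cost}(W')+x)/N .$$

*Proof.* For $W\in\mathcal F$, put $\Delta=W-W^\star$, $Z_t=\Delta_t^2-2\xi_t\Delta_t$ and $\mathcal R(W)=\sum_tZ_t$. Then $\mathbb EZ_t=\|\Delta\|_{\rm av}^2$. Since $|Z_t|\le2|\Delta_t|(a+|\xi_t|)$, we have $\mathbb E|Z_t|^q\le q!\,(Cb^2)^{q-1}\|\Delta\|_{\rm av}^2$ for $q\ge2$. With $\gamma=c_0/b^2$ and $c_0$ a small constant, expanding the exponential gives
$$\log\mathbb Ee^{\pm\gamma\mathcal R(W)}\le\gamma N\bigl(\pm1+\tfrac14\bigr)\|\Delta\|_{\rm av}^2 .\tag{7}$$
Lemma A.4, applied to dyadic shells around $W^\star$, gives
$$\sum_{W\in\mathcal N_u}e^{-\gamma N\|\Delta\|_{\rm av}^2/4}\le e^{2Cu}+\sum_{j\ge1}e^{u[C(j+2)-c_04^{j-2}]}\le e^{C'u}.$$
So for $C_0\ge(C'+1)/c_0$,
$$\mathbb E\sum_{u\ge1}\sum_{W\in\mathcal N_u}\exp\Bigl(\gamma\bigl[\tfrac N2\|\Delta\|_{\rm av}^2-\mathcal R(W)-C_0b^2u\bigr]\Bigr)\le1 .$$
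By Markov's inequality, with probability at least $1-e^{-x}$,
$$\tfrac N2\|\widehat W^{\rm sd}-W^\star\|_{\rm av}^2\le\mathcal R(\widehat W^{\rm sd})+C_0b^2\hat u+x/\gamma .$$

Let $u=\lceil\operatorname{cost}(W')\rceil$, and let $W''\in\mathcal N_u$ be within $b\sqrt{u/N}$ of $W'$. By (3), the right side is at most $\mathcal R(W'')+C_0b^2u+x/\gamma$. By (7), $\mathcal R(W'')\le\frac54N\|W''-W^\star\|_{\rm av}^2+x/\gamma$ with probability at least $1-e^{-x}$. The triangle inequality finishes the proof. ∎

### A.3 Frobenius error bounds

*Proof of Theorem 3.3.* Take $W'=W^\star$ in Lemma A.5 and use Lemma A.2. The second inequality uses $m\nu_m\le D$. If $S$ attains $\nu_k$, then
$$\kappa_{\min}\nu_k\le\sum_c|S\cap I_c|\le\sum_{c:\,r_c<k}r_c+\sum_{c:\,r_c\ge k}n_c .$$
Summing over $k\le m$ bounds $D$. ∎

*Proof of the upper bounds in Theorem 3.4.* Let $\beta=b^2\ell$. If $\beta\le a^2N/n$, combine Lemmas A.3 and A.5 and integrate over $x$. The risk is $\lesssim L\Psi(a^2,b^2\ell)$. Otherwise $\Psi(a^2,\beta)\ge a^2$, and the same bound holds because the loss is at most $4a^2$. Finally, $\Psi(a^2,b^2\ell)=\ell\,\Psi(a^2/\ell,b^2)$, which gives (a) and (b). ∎

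## Appendix B. Theory for the Minimax Lower Bounds

Both constructions use $k$ disjoint blocks of $w\le m/k$ columns. Columns within a block are equal, and all remaining columns are zero. Such a matrix has rank at most $k$, so only the constraints with $r_c<k$ need checking.

**Lemma B.1 (Packing Bound).** For every $k\le m$, we have $\mathfrak M\gtrsim\nu_k\min\{a^2/n,\beta k/N\}$ with $\beta=\sigma^2$. If $N\le nm$, this also holds with $\beta=a^2$.

*Proof.* Let $S$ attain $\nu_k$. Give each pair consisting of a row in $S$ and a block an independent uniform value $\pm\eta$, where $\eta\le a$. Set the other rows to zero. The resulting matrix lies in $\mathcal W$.

First take $w=\lfloor m/k\rfloor$ and $\eta^2=\min\{a^2,\sigma^2nk/N\}$. Changing one sign gives Kullback–Leibler divergence $2pw\eta^2/\sigma^2\le2$. Assouad's lemma yields $\mathfrak M\gtrsim\nu_kkw\eta^2/(nm)$.

If $N\le nm$, take instead $\eta=a$ and $w=\lfloor\min\{m/k,nm/N\}\rfloor\ge1$. Each sign is unobserved with probability at least $(1-1/N)^N\ge\frac14$. So $\mathfrak M\ge\nu_kkwa^2/(4nm)$. ∎

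The next lemma is a variant of the scaling in [18, 19].

**Lemma B.2 (Balanced Scaling).** Suppose $(v_i)_{i\in S}$ is a union of $q$ linearly independent families. There are unit vectors $z_i$, obtained by positive rescalings and one invertible linear map, with $\sum_{i\in S}z_iz_i^\top\preceq2qI$.

*Proof.* Put $M(\theta)=I+\sum_ie^{\theta_i}v_iv_i^\top$. By Cauchy–Binet, $\det M(\theta)$ is a sum of terms $c_B\exp(\sum_{i\in B}\theta_i)$ over independent sets $B$, with $c_B>0$. Some such $B$ has $\sum_{i\in B}\theta_i\ge q^{-1}\sum_i(\theta_i)_+$. Therefore
$$\log\det M(\theta)-\frac1{2q}\sum_i\theta_i\ge\frac{\|\theta\|_1}{2q}+\min_B\log c_B .$$
The left side thus has a minimizer. At that point $e^{\theta_i}v_i^\top M^{-1}v_i=1/(2q)$ for every $i$. Take $z_i=\sqrt{2qe^{\theta_i}}\,M^{-1/2}v_i$. ∎

**Lemma B.3 (Subspace Bound).** Let $\alpha=a^2/(C\ell)$ for a large universal $C$. Then $\mathfrak M\gtrsim\Psi(\alpha,\beta)$ with $\beta=\sigma^2$. If $N\le nm$, this also holds with $\beta=\alpha$.

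*Proof.* Fix $k$ and $\mathcal L$ attaining $\psi=\Psi(\alpha,\beta)>0$, and put $\tau=\beta nk/(\alpha N)$. If $\tau<4$, taking $F=[n]$ and using (F2) gives $\psi\le4\nu_k\min\{a^2/n,\beta k/N\}$. Lemma B.1 then applies. So assume $\tau\ge4$ and put $q=\lfloor\tau/4\rfloor\ge\tau/8$.

**The prior.** Let $v_1,\dots,v_n$ be the rows of a matrix whose columns form a basis of $\mathcal L$. By the matroid union theorem [17], the largest union $S$ of $q$ independent sets has size
$$|S|=\min_F\{n-|F|+q\dim\mathcal L_F\}\ge n\psi/(8\alpha).$$
Lemma B.2 gives vectors $z_i$ such that $\Sigma=\sum_{i\in S}z_iz_i^\top$ has trace $|S|$ and $\|\Sigma\|_{\rm op}\le\tau/2$.

Take $w=\lfloor m/k\rfloor$ and independent standard Gaussian vectors $g_1,\dots,g_k$. For $i\in S$ and $j$ in block $l$, set $W_{ij}=\sqrt\alpha\langle z_i,g_l\rangle$. Set all other entries to zero. Admissibility of $\mathcal L$ ensures every rank constraint.

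**The Bayes risk.** The posterior covariance of $g_l$ is $(I+\Gamma)^{-1}$. Here $\Gamma=(\alpha/\sigma^2)\sum z_{i_t}z_{i_t}^\top$, summed over samples in the rows $S$ and block $l$. With $\rho=pw\le N/(nk)$, we have
$$\mathbb E\Gamma=\frac{\alpha\rho}{\sigma^2}\Sigma,\qquad\mathbb E\operatorname{rank}\Gamma\le\rho|S|,\qquad\rho\|\Sigma\|_{\rm op}\le\frac\beta{2\alpha}.$$
For $\beta=\sigma^2$, use $(I+\Gamma)^{-1}\succeq I-\Gamma$. For $\beta=\alpha$, use $(I+\Gamma)^{-1}\succeq I-P$, where $P$ projects onto the range of $\Gamma$. In either case $\mathbb E\operatorname{tr}[\Sigma(I+\Gamma)^{-1}]\ge|S|/2$. The Bayes risk is therefore at least $kw\alpha|S|/(2nm)\ge\alpha|S|/(4n)$.

**The entry bound.** We may restrict attention to estimators with values in $\mathcal F$. The event $W\notin\mathcal F$ then contributes at most
$$4\sum_{i,j}\mathbb E\bigl[W_{ij}^2\mathbf 1\{|W_{ij}|>a\}\bigr]\lesssim nm\,\alpha\,e^{-C\ell/4}$$
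to the average risk. For large $C$ this contribution is at most $\alpha/(8n)$. Since $|S|\ge1$, we get $\mathfrak M\ge\alpha|S|/(8n)\ge\psi/64$. ∎

*Proof of the lower bounds in Theorem 3.4.* Lemma B.3 with $\beta=\sigma^2$ gives (b), and hence (a) when $a\le\sigma$. When $N\le nm$, it gives
$$\mathfrak M\gtrsim\Psi(\alpha,\sigma^2\vee\alpha)\gtrsim\ell^{-1}\Psi(a^2,a^2+\sigma^2).$$

The first inequality of (c) follows from Lemma B.1. For the second, consider $k_{j-1}<k\le k_j$. If $k\ge2k_{j-1}$, then $\nu_k=\nu_{k_j}$ by (F3). Otherwise use $\nu_k\le\nu_{k_{j-1}}$. This range contributes at most $k_{j-1}\nu_{k_{j-1}}+k_j\nu_{k_j}$ to $D$, so $D\le(2J+1)\max_kk\nu_k$. ∎

## Appendix C. Theory for GAME with Row Weights

### C.1 Stochastic bound

Let $\epsilon_t$ be independent uniform signs, $\zeta_t=2(|\xi_t|+2a)$, and $G=\sum_t\epsilon_t\zeta_te_{i_t}e_{j_t}^\top$. Define $G^{(c)}_{ij}=\sqrt{\omega_{c,i}}\,G_{ij}/\mu(i)$ for $i\in I_c$. Extending the row-multiplicity split of [1], we have
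$$\langle G,B\rangle=\sum_c\langle G^{(c)},A_cB_c\rangle .\tag{8}$$
We avoid a union bound over categories by controlling the singular values that exceed $\lambda_c$.

**Lemma C.1 (Spectral Excess).** Let $\eta_c^2=\sum_j(\sigma_j(G^{(c)})-\lambda_c)_+^2$. Then $\mathbb E\eta_c^2\le\lambda_c^2$.

*Proof.* Put $q=\lceil\log_2m\rceil+2$ and $h=\lceil\log_2(n_c+m)\rceil+2$. Since $\eta_c^2\le m\lambda_c^2(\|G^{(c)}\|_{\rm op}/\lambda_c)^q$, it suffices to bound the $L^q$ norm of $\|G^{(c)}\|_{\rm op}$ by $\lambda_c/2$.

By Jensen's inequality, we may replace the signs by standard Gaussians at a constant cost. Conditionally on the data, the entries are then independent centered Gaussians. Their variances are at most $v_{ij}/\mu_{\min}^2$, where
$$v_{ij}=\omega_{c,i}\sum_t\zeta_t^2\mathbf 1\{(i_t,j_t)=(i,j)\}.$$
For an $n_c\times m$ matrix $X$ with independent $N(0,s_{ij})$ entries, [20, Theorem 3.1] states that
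$$(\mathbb E\|X\|_{\rm op})^2\lesssim\max_i\sum_js_{ij}+\max_j\sum_is_{ij}+\log(n_c\wedge m)\max_{i,j}s_{ij}.$$
Together with Gaussian concentration, this bounds the squared conditional $L^q$ norm by $CV/\mu_{\min}^2$, where
$$V=\max_i\sum_jv_{ij}+\max_j\sum_iv_{ij}+q\max_{i,j}v_{ij}.$$

Each quantity under a maximum has the form $\|\omega_c\|_\infty\sum_tZ_t$, where $Z_t=\phi(i_t,j_t)\zeta_t^2$ and $0\le\phi\le1$. Put $y=N\,\mathbb E\phi$. Rosenthal's inequality [21, Theorem 15.10] and Assumption 3.1 give
$$\Bigl\|\sum_tZ_t\Bigr\|_{L^h}\lesssim\sum_t\mathbb EZ_t+h\Bigl(\sum_t\mathbb EZ_t^h\Bigr)^{1/h}\lesssim b^2(y+h^3y^{1/h})\lesssim b^2(y+h^3).$$
The last step is Young's inequality.

For rows, columns and entries, $y$ is at most $pm$, $p\|\omega_c\|_1/\|\omega_c\|_\infty$ and $p$, respectively. Maxima of at most $(n_c+m)^2$ terms cost a constant factor in $L^h$. Since $q\lesssim m$ and $q\le h$, we obtain $\|V\|_{L^h}\lesssim b^2pd_c$. Take $C_1$ large. ∎

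### C.2 Frobenius error bound

*Proof of Theorem 3.5.* Put $\Delta=\widehat W^\omega-W^\star$ and $T=\mu_{\max}\sum_c\lambda_c^2r_c$.

**Optimality inequality.** If $\operatorname{rank}M\le r$, decomposability of the nuclear norm [2] gives
$$\|M\|_*-\|M+B\|_*\le2\sqrt{2r}\,\|B\|_F-\|B\|_* .$$
Also $\sum_c\|A_cB_c\|_F^2\le\mu_{\max}\|B\|_F^2$. Optimality and Cauchy–Schwarz therefore imply
$$\tfrac12\sum_t\Delta_t^2\le\sum_t\xi_t\Delta_t-\Phi(\Delta)+3\sqrt T\,\|\Delta\|_F .\tag{9}$$
Define $f_t(x)=\xi_tx-x^2/2$ and the centered process $Z(B)=\sum_tf_t(B_t)+\frac p2\|B\|_F^2$. Let $\Theta(B)=\Phi(B)+\frac p4\|B\|_F^2$. Then (9) yields
$$\tfrac p8\|\Delta\|_F^2\le\sup_{\|B\|_\infty\le2a}\{Z(B)-\Theta(B)\}+18T/p .$$

**Symmetrization and contraction.** Symmetrization, with $\Theta$ split into two halves, bounds the expected supremum by $\mathbb E\sup_B\{2\sum_t\epsilon_tf_t(B_t)-\Theta(B)\}$. The function $2f_t$ is $\zeta_t$-Lipschitz on $[-2a,2a]$. By the contraction inequality with an arbitrary offset [22, Lemma 5], replacing it by $x\mapsto\zeta_tx$ can only increase this expectation. We are left with $\mathbb E\sup_B\{\langle G,B\rangle-\Theta(B)\}$.

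**Conclusion.** Split each $G^{(c)}$ into a part of operator norm at most $\lambda_c$ and a part of Frobenius norm $\eta_c$. By (8),
$$\langle G,B\rangle-\Theta(B)\le\Bigl(\mu_{\max}\sum_c\eta_c^2\Bigr)^{1/2}\|B\|_F-\tfrac p4\|B\|_F^2\le\frac{\mu_{\max}}p\sum_c\eta_c^2 .$$
Lemma C.1 bounds the expectation by $T/p$. Hence $\mathbb E\|\Delta\|_F^2\lesssim T/p^2$, which is (5).

The probability of $\mathcal E$ follows from Chernoff's bound. On $\mathcal E$, the left side of (9) is at least $\frac p4\|\Delta\|_F^2$. Repeat the argument with $Z(B)=\sum_t\xi_tB_t$, $\Theta(B)=\Phi(B)+\frac p8\|B\|_F^2$ and $\zeta_t=2|\xi_t|$. The parameter $a$ no longer enters. ∎

*Proof of Corollary 3.6.* Adjoin every singleton as a category of rank one. Minimize $\sum_cr_cx_c$ subject to $x\ge0$ and $\sum_{c:\,i\in I_c}x_c\ge1$ for every $i$, and call the value $\nu^*$. Drop categories with $x_c=0$, and set
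$$\omega_{c,i}=x_c\Big/\sum_{c':\,i\in I_{c'}}x_{c'}\le x_c .$$
Then $\mu\equiv1$ and $\sum_cr_cd_c\le n\bar r+2m\nu^*$.

By duality there is $y\in[0,1]^n$ with $\sum_iy_i=\nu^*$ and $\sum_{i\in I_c}y_i\le r_c$. We round it with alterations, as in [23]. Let $\gamma=e(2\kappa_{\max})^{1/\min_cr_c}=O(1)$. Select each row $i$ independently with probability $y_i/\gamma$. Then discard all selected rows of every original category that has more than $r_c$ of them.

Given that $i$ is selected, a category containing it is overfull with probability at most $(r_c/\gamma)^{r_c}/r_c!\le1/(2\kappa_{\max})$. So $\nu_m\ge\nu^*/(2\gamma)$, and (5) gives the upper bound. The lower bound is Theorem 3.4(c) with $k=\min_cr_c$ and $k=m$. ∎

### C.3 GAME versus the minimax rate

**Proposition C.2 (Lower Bound for Every Tuning).** Let the noise be Gaussian, let $m$ be sufficiently large, and let $|\mathcal C|\le m+1$. Suppose $0<\|W^\star\|_\infty<a$ and, for some $150/\sqrt{nm}\le\theta\le1$,
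$$\|W_c^\star\|_*\ge\theta\sqrt{(n_c\wedge m)n_c/n}\ \|W^\star\|_F\qquad\text{for all }c.$$
Then unweighted GAME, with any $\lambda_c\ge0$ that may depend on the data, satisfies
$$\liminf_{N\to\infty}N\,\mathbb E\|\widehat W-W^\star\|_{\rm av}^2\gtrsim\sigma^2\theta^2nm .$$

*Proof.* Let $E=\sum_t\xi_te_{i_t}e_{j_t}^\top$, and let the operator $Q$ multiply each entry by its sample count. As $N\to\infty$, the matrix $E/(\sigma\sqrt p)$ converges in law to a standard Gaussian matrix. By chi-square tail bounds, for large $N$ the following all hold with probability at least $\frac12$:
$$\|Q\|\le2p,\quad\|E_c\|_F^2\le\frac{2\sigma^2Nn_c}n\ \ \forall c,\quad\frac{\sigma^2N}2\le\|E\|_F^2\le2\sigma^2N,\quad\langle E,W^\star\rangle\le3\sigma\sqrt p\,\|W^\star\|_F .$$

On this event, suppose that $\Delta=\widehat W-W^\star$ has $\|\Delta\|_F\le\theta\sigma\sqrt N/(100p)$. This quantity tends to zero, so $\widehat W$ is interior to $\mathcal F$ for large $N$. Hence $Z=E-Q\Delta\in\partial\Phi(\widehat W)$. It follows that $\langle Z,\widehat W\rangle=\Phi(\widehat W)$ and $\langle Z,E\rangle\le\Phi(E)$.

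Put $\Lambda=\sum_c\lambda_c\sqrt{(n_c\wedge m)n_c/n}$. Since $\|Q\Delta\|_F\le\theta\sigma\sqrt N/50$,
$$\sigma^2N/4\le\langle Z,E\rangle\le\Phi(E)\le\sigma\sqrt{2N}\,\Lambda .$$
For large $N$ we also have $\|\widehat W_c\|_*\ge\frac12\|W_c^\star\|_*$ for every $c$. Therefore
$$\Phi(\widehat W)\ge\tfrac12\theta\Lambda\|W^\star\|_F\ge\tfrac1{12}\theta\sigma\sqrt N\,\|W^\star\|_F .$$
On the other hand, $3\sqrt p\le\theta\sqrt N/50$, so
$$\langle Z,\widehat W\rangle=\langle E,W^\star\rangle+\langle E,\Delta\rangle-\langle Q\Delta,\widehat W\rangle\le\bigl(\tfrac1{25}+o(1)\bigr)\theta\sigma\sqrt N\,\|W^\star\|_F .$$
This is a contradiction. Thus $N\|\Delta\|_{\rm av}^2\ge10^{-4}\sigma^2\theta^2nm$ on the event. ∎

For Section 4.2, choose $s$ orthogonal vectors in $\{\pm a/2\}^m$, and let each fill all rows of $s$ small categories. Then $\|W_c^\star\|_*=\sqrt{r_cn_c/n}\,\|W^\star\|_F$ for every $c$. So we may take $\theta^2=1/s$, which gives $\theta^2nm=n^{4/3}$.

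For Section 4.3, let the first row be constant $a/2$ and the others zero. We may take $\theta^2=n/m^2$, which gives $\theta^2nm\asymp K^2m$.

## Appendix D. Subspace Recovery Results

*Proof of Corollary 3.7.* Put $P=I-\widehat Q_c\widehat Q_c^\top$ and $\Delta_c=\widehat W_c-W_c^\star$. By Eckart–Young, $\|\widehat W_cP\|_F\le\|\Delta_c\|_F$. Hence
$$\sigma_{c,r_c}\|PQ_c^\star\|_F\le\|W_c^\star P\|_F\le2\|\Delta_c\|_F .$$
If $\theta_j$ are the principal angles between the two subspaces, then
$$\min_O\|\widehat Q_cO-Q_c^\star\|_F^2=2\sum_j(1-\cos\theta_j)\le2\sum_j\sin^2\theta_j=2\|PQ_c^\star\|_F^2 .$$
Combine these with $\|\Delta_c\|_F^2\le nm\,\|\widehat W-W^\star\|_{\rm av}^2$. ∎
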